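# Online Sampling from Non-Conjugate Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy observations of an unknown function on $[0,1)^p$ arrive one at a time. The prior is a Matérn Gaussian process of smoothness $\nu$, and the likelihood is smooth and log-concave but need not be Gaussian. After each of the $T$ observations we want a fresh posterior sample of the function at a few requested points. Lee, Mangoubi and Vishnoi showed how to sample a $d$-dimensional log-concave posterior online at cost $\mathrm{poly}(d,\log T,1/\varepsilon)$ per epoch. Here the effective dimension is $T^{p/(2\nu+p)}$, so their bound is polynomial in $T$.

We remove the dependence on the effective dimension. For fixed $p$ and $\nu$, data drawn from the model, and well-spread observation sites, our algorithm reaches total variation error $\varepsilon$ in time $\mathrm{poly}(\log T,1/\varepsilon)$ per epoch. When $\nu+p/2$ is an integer, the time is $\mathrm{polylog}(T/\varepsilon)$ for all requests outside a vanishing boundary layer. When $\nu<1$, we can predict along an arbitrary sequence of sites, at the price of skipping an $\varepsilon$ fraction of the epochs. The results cover Gaussian process classification. The proof combines a screening theorem for non-Gaussian posteriors with a local sampler whose cached gradients are never refreshed.

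## 1 Introduction

This paper is about the following problem.

**Problem 1.1.** Let $\Pi$ be a Gaussian process prior on functions $\theta:\mathbb R^p\to\mathbb R$. At epoch $t\in\{1,\dots,T\}$ we receive a site $x_t$, a convex negative log-likelihood $f_t:\mathbb R\to\mathbb R$, and up to $m$ query points. We must output the values at the query points of a sample from
$$\pi_t(d\theta)\propto e^{-\sum_{k=1}^t f_k(\theta(x_k))}\,\Pi(d\theta),$$
with total variation (TV) error $\varepsilon$. Outputs at different epochs should be nearly independent given the data.

This is the online sampling problem of Lee, Mangoubi and Vishnoi [LMV19] with a function as the parameter. Gaussian processes are among the applications that motivate their work. Two settings are typical.

- **Classification.** Binary labels depend on $\theta(x_t)$ through a logistic link [RW06]. The posterior has no closed form, and streaming methods replace it by a Gaussian of bounded rank [CO02, BNT17].
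- **Spatial statistics.** Matérn fields observed through a non-Gaussian likelihood are a standard model. The Markov case, where $\nu+p/2$ is an integer, underlies the approach of [LRL11]. Inference is usually by Laplace approximation [RMC09].

The aim is a cost per epoch that barely grows with the amount of data. In [LMV19] this is achieved when the dimension $d$ is fixed. But a nonparametric posterior resolves finer detail as data accumulate, and a Matérn posterior has about $T^{p/(2\nu+p)}$ active degrees of freedom. Even writing down one state of a Markov chain then takes time polynomial in $T$.

Our main contribution is an algorithm for Problem 1.1 whose time per epoch is polylogarithmic in $T$. Its target is the posterior under the exact Matérn prior. In the Markov case, away from the boundary, the time is also polylogarithmic in $1/\varepsilon$. One can then take $\varepsilon=T^{-10}$, and obtain the whole sequence of $T$ independent samples, accurate in joint TV distance, in nearly linear total time. To our knowledge, no polylogarithmic bound was known for a non-Gaussian likelihood.

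The algorithm uses only the observations in a small window around the query. Two things must be proved. First, the other observations must be negligible. For Gaussian data this is called the *screening effect*, and we need it for non-Gaussian posteriors, with a rate. Second, the window still contains polynomially many observations, so we must sample from its posterior while reading almost none of them.

## 2 Our algorithm and results

### 2.1 Assumptions

Fix $p\ge1$ and $\nu>0$, and put $s=\nu+p/2$. The constants $C,c>0$ and all exponents hidden in $\mathrm{poly}(\cdot)$ depend only on $p$ and $\nu$. The prior $\Pi$ is the centered Gaussian process with the Matérn covariance
$$K(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u-|x-x'|^2/(4u)}\,du .\tag{1}$$
Its reproducing kernel Hilbert space is $H=H^s(\mathbb R^p)$, with $\|v\|^2=c\int(1+|\xi|^2)^s|\hat v(\xi)|^2d\xi$ and inner product $\langle\cdot,\cdot\rangle$.

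Sites and queries lie in $[0,1)^p$ and have $b$-bit coordinates. By padding with zeros we assume $2^{-b}<T^{-1/(2\nu)}$. Time counts real arithmetic operations, evaluations of elementary functions and of $K,f_k,f_k'$, and uniform or Gaussian random draws.

**Assumption 1 (Smooth log-concave likelihood, with constants $0<\alpha\le1\le L$ and $\mathfrak B\ge2$).** Each $f_t$ is $C^2$. It satisfies $0\le f_t''\le L$ on $\mathbb R$, and $f_t''\ge\alpha$ on $[-\mathfrak B-2,\mathfrak B+2]$.

**Assumption 2 (Data from the model).** The sites and queries are fixed in advance and revealed online. A function $\theta_0$ is drawn from $\Pi$. Given $\theta_0$, the labels $y_t$ are independent with densities $e^{-\varphi(y,\theta_0(x_t))}$, and $f_t=\varphi(y_t,\cdot)$.

**Assumption 3 (Spread sites, with constant $\Lambda\ge1$).** Let $n_t(Q)$ be the number of $k\le t$ with $x_k\in Q$. For every $t$ and every dyadic cube $Q\subseteq[0,1)^p$,
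$$t|Q|/\Lambda-\Lambda\le n_t(Q)\le\Lambda(t|Q|+1).$$

Independent sites with a density bounded above and below satisfy Assumption 3 with $\Lambda=O(\log T)$, with high probability. We assume nothing about the concentration or drift of the posterior, since what we need follows from Assumption 2.

Write $\kappa=2L/\alpha$. Let $\mathcal G$ be the event that $|\theta_0|\le\mathfrak B$ on the unit cube. By the Borell–TIS inequality, $\mathbb P(\mathcal G^c)\le Ce^{-\mathfrak B^2/4}$.

### 2.2 Algorithm for online sampling

**Window posteriors.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=\alpha\min\{1,(|z|-\mathfrak B-1)_+\}$. Then $\psi\ge0$ vanishes on $[-\mathfrak B-1,\mathfrak B+1]$, and $\tilde f_k=f_k+\psi$ satisfies $\alpha\le\tilde f_k''\le2L$. A *window* is a set $W$ of indices. Its posterior is
$$\mu_W(d\theta)\propto e^{-\sum_{k\in W}\tilde f_k(\theta(x_k))}\,\Pi(d\theta).$$

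**Cached gradients.** When observation $k$ arrives, it receives an *anchor* $a_k$, a gradient $g_k=\tilde f_k'(a_k)$, and a weight $\tau_k\in[1/T,1]$. None of these ever changes. Put
$$D_k(z)=\tilde f_k(z)-\tilde f_k(a_k)-g_k(z-a_k),\qquad\text{so that}\quad 0\le D_k(z)\le L(z-a_k)^2 .$$
The linear terms only shift the mean of the Gaussian process. Hence
$$\mu_W\propto e^{-D}\,\mathrm{GP}(\eta,K),\qquad D(\theta)=\sum_{k\in W}D_k(\theta(x_k)),\qquad \eta=-\sum_{k\in W}g_kK(\cdot,x_k).\tag2$$
A tree of dyadic cubes supplies a very accurate approximation $\hat\eta$ of $\eta$ (Lemma 5.6).

The *mass* of the window is $N=\sum_{k\in W}\tau_k$. A *batch* $S$ consists of $n$ independent indices from $W$, where $k$ has probability $\tau_k/N$. It gives an unbiased estimate of $D$:
$$D_S(\theta)=\frac1n\sum_{k\in S}\frac N{\tau_k}D_k(\theta(x_k)).$$
Below, $\mathrm{clip}$ is the projection onto $[-1,1]$.

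> **Algorithm 1 (Window sampler).** *Input:* a window $W$ and query points. If $W$ is empty, sample from $\Pi$. Otherwise draw one batch $S$, and repeat:
> 1. (Propose) Draw the values of $\theta$ at the sites of $S$ from $\hat\mu_S\propto e^{-D_S}\,\mathrm{GP}(\hat\eta,K)$.
> 2. (Extend) Draw $J\sim\mathrm{Poisson}(2)$ and fresh batches $S_1,\dots,S_J$. Extend $\theta$ to their sites and to the queries by Gaussian conditioning.
> 3. (Correct) With probability $\prod_{i\le J}\frac12\big(1+\mathrm{clip}(D_S(\theta)-D_{S_i}(\theta))\big)$, return $\theta$ at the queries.

**Scales.** The online algorithm uses a dyadic length $\ell_t(x)\le1$, the scale at which the first $t$ observations determine $\theta$ near $x$. Let $Q_t$ be the dyadic cube of side $\ell_{t-1}(x_t)$ that contains $x_t$. There are two rules for choosing $\ell_t$ and the *anchor window* $V_t$.

- *Rule S (spread sites).* Let $h_t$ be the least power of two that is at least $(2M^p\Lambda^2/(\alpha t))^{1/(2s)}$, with $h_0=\infty$. Here $M$ is the constant of Lemma 5.1. Set $\ell_t(x)=\min\{1,h_t\}$ and $V_t=\{k<t:x_k\in Q_t\}$.
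- *Rule A (arbitrary sites).* Call a dyadic cube of side $\ell$ *full* once it contains at least $\ell^{-2\nu}/\alpha$ sites. Let $\ell_t(x)$ be the side of the smallest cube around $x$ that is full at time $t$, or $1$ if there is none. If $Q_t$ has side $\ell$, let $V_t$ consist of the first $\lceil\ell^{-2\nu}/\alpha\rceil$ indices $k<t$ with $x_k\in Q_t$, or all of them if there are fewer.

> **Algorithm 2 (Online sampler).** *Input:* a scale rule and a radius $R$. At epoch $t$:
> 1. (Anchor) Run Algorithm 1 on $V_t$ with query $x_t$, and call the output $a_t$.
> 2. (Cache) Set $g_t=\tilde f_t'(a_t)$ and $\tau_t=\ell_{t-1}(x_t)^{2\nu}$. Insert the observation into the tree.
> 3. (Window) For each query $q$, take the dyadic cubes of side $\ell_t(q)$ that meet the open ball $\mathrm B(q,R\ell_t(q))$. Let $W_t$ be the set of $k\le t$ whose sites lie in these cubes.
> 4. (Sample) Return the output of Algorithm 1 on $W_t$.

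Under Rule S, step 4 instead samples $\pi_t$ directly during a short initial period $t\le T_0$. Under Rule A, step 4 is skipped if the mass of $W_t$ exceeds a threshold. These parameters are set in Sections 5.5 and 6.

### 2.3 Results in the online setting

**Definition 2.1.** The *error* $\Delta_t$ is the TV distance between two laws: the marginal of $\pi_t$ at the queries of epoch $t$, and the law of the $t$-th output conditioned on $\theta_0$, all labels and all earlier outputs.

Coupling one epoch at a time gives exact posterior samples that are independent given the data, and such that the $t$-th one differs from the $t$-th output with probability $\mathbb E\Delta_t$. This is the approximate independence of [LMV19].

**Theorem 2.2 (Online sampling from Matérn posteriors).** *Suppose Assumptions 1–3 hold, and let $\varepsilon\in(0,\frac12)$. Algorithm 2 with Rule S can be tuned so that $\mathbb E[\mathbf 1_{\mathcal G}\Delta_t]\le\varepsilon$ at every epoch, with the following worst-case time per epoch.*

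*(a) If $s=\nu+p/2$ is an integer and the queries are at distance at least $Ch_t\log(\kappa m/\varepsilon)$ from the boundary of the cube, the time is*
$$\mathrm{poly}\big(\kappa,\Lambda,m,b,\log(\mathfrak BT/\varepsilon)\big).$$

*(b) For every $\nu>0$ and all queries, the time is $\mathrm{poly}(\kappa,\Lambda,m,b,\log(\mathfrak BT),1/\varepsilon)$.*

The layer excluded in (a) has width $\tilde O(t^{-1/(2s)})$. The next result drops Assumption 3. The sites may cluster, repeat, lie on a fractal, or sweep through space in any order.

**Theorem 2.3 (Arbitrary sites).** *Let $\nu<1$, and suppose Assumptions 1 and 2 hold with $\mathfrak B=C\sqrt{\log(2/\varepsilon)}$. Let the query at epoch $t<T$ be the next site $x_{t+1}$. Algorithm 2 with Rule A can be tuned to take time $\mathrm{poly}(\kappa,b,\log T,1/\varepsilon)$ per epoch. It skips at most $\varepsilon T$ epochs, which are determined by the sites alone. At every other epoch, $\mathbb E\Delta_t\le\varepsilon$.*

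### 2.4 Application to Gaussian process classification

Here $y_t\in\{-1,1\}$ and $f_t(z)=\log(1+e^{-y_tz})$.

**Theorem 2.4 (Online Gaussian process classification).** *Let $\theta_0\sim\Pi$. Let the sites be independent draws from a density with values in $[1/\beta,\beta]$, rounded down to $b=\Theta(\log T)$ bits with $b\ge\log_2T$. With probability $1-\varepsilon$ over the sites, the guarantee of Theorem 2.2 holds with time per epoch*
$$\mathrm{poly}(e^{\mathfrak B},\beta,m,\log(T/\varepsilon))\ \text{ in case (a)},\qquad \mathrm{poly}(e^{\mathfrak B},\beta,m,\log T,1/\varepsilon)\ \text{ in case (b)}.$$

Case (a) includes $\nu=1$ in the plane, and $\nu\in\{\frac12,\frac32,\frac52\}$ in odd dimensions.

## 3 Related work

**Online sampling.** Narayanan and Rakhlin [NR17] track a changing log-concave law with a random walk that evaluates the full potential at each step. The cached gradients of [LMV19] reduce the cost to $\mathrm{poly}(d,\log T,1/\varepsilon)$, under concentration and drift assumptions. Caching is also our starting point. Dynamic and local samplers for discrete graphical models appear in [FVY19, AJ22, LWY25].

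**Scalable Gaussian processes.** Streaming methods keep a low-rank or filtering approximation [CO02, BNT17]; see [WLD26] for a survey. For Matérn regression, a variational approximation needs rank polynomial in $T$ to be close to the posterior in KL divergence [BRW20]. Ohn [Ohn26] shows, for Gaussian noise, that a rank at the effective dimension preserves the order of the predictive regret. Using only nearby data is an old idea [Vec88, GA15].

| Method | Target | Time per epoch |
|---|---|---|
| Rerunning an offline sampler | posterior | $\Omega(T)$ |
| [LMV19] with rank $d$ at the effective dimension | truncated posterior | $\mathrm{poly}(d,\log T,1/\varepsilon)$, $d=T^{\Omega(1)}$ |
| Sparse streaming methods [CO02, BNT17, Ohn26] | rank-$d$ Gaussian approximation | $\mathrm{poly}(d)$ |
| **This work**, every $\nu$ | posterior | $\mathrm{poly}(\log T,1/\varepsilon)$ |
| **This work**, Markov case, interior queries | posterior | $\mathrm{polylog}(T/\varepsilon)$ |

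*Table 1. Approaches to Problem 1.1 for well-spread sites, with all other parameters fixed.*

**Screening.** Stein [Ste11] studies asymptotic screening for Gaussian prediction. Schäfer, Sullivan and Owhadi [SSO21] prove exponential screening for Gaussian fields with elliptic precision operators. For log-concave lattice fields, decay of correlations follows from the representation of Helffer and Sjöstrand [HS94]. Related locality bounds for graphical models are in [CLT24]. Our Lemma 5.3 combines that representation with weights in the style of Agmon [Agm82]. It passes from Fisher information to mutual information as in [ALPC19].

**Exact subsampling.** Control variates and Poisson thinning can make minibatch samplers exact [CVB+19]. Our acceptance step is the Poisson Bernoulli factory, in the form used by Chen, Chewi, Daskalakis and Rakhlin [CCDR26]. The weights $\tau_k$ play the role of online leverage scores [CMP16]. The tree is an incremental version of the interpolation-based multipole method [GR87, FD09].

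## 4 Proof overview

**Bounding the posterior variance (Lemmas 5.1 and 5.2).** About $\ell^{-2\nu}$ observations in a cube of side $\ell$ determine $\theta$ there to within $\ell^\nu$. So $\tau_k$ bounds the variance at $x_k$, up to a constant, from the time of its arrival onward.

**Bounding the influence of distant data (Lemmas 5.3–5.5).** If we move $\theta(q)$, the rest of the field responds through a random vector field that minimizes an energy. The energy nearly commutes with multiplication by a slowly growing weight, so the response is small far from $q$. The weight can grow exponentially when $s$ is an integer, and polynomially in general.

**Bounding the cost of a window (Lemmas 5.6–5.8).** The anchors and the posterior samples are both close to $\theta_0$. Hence $D_k$ is roughly of size $\tau_k$, and the batch size depends on the mass of the window rather than on its cardinality. The mass is polylogarithmic per cube. A batch could be inaccurate far from the anchors, and isoperimetry shows that the proposal rarely goes there.

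## 5 Proof of the online theorem (Theorem 2.2)

The standard facts (F1)–(F6) are stated in Appendix A. For a window $W$, define
$$E_W(v)=\|v\|^2+\alpha\sum_{k\in W}v(x_k)^2,\qquad \sigma_W(x)=\sup_{v\in H,\,v\ne0}\frac{|v(x)|}{E_W(v)^{1/2}}\le1 .$$

Let $P$ be the finite set of distinct sites and queries. We regard all measures as measures on $\mathbb R^P$, and write $K_P$ for the covariance matrix. If $\bar u\in H$ is the minimum-norm interpolant of $u\in\mathbb R^P$, then
$$u^\top K_P^{-1}(v|_P)=\langle\bar u,v\rangle\quad\text{for all }v\in H,\qquad |u(x)|^2\le u^\top K_P^{-1}u=\|\bar u\|^2 .\tag3$$
Write $\mu_W\propto e^{-F}$, and define the matrix $H_W$ by $u^\top H_Wu=E_W(\bar u)$. Then $H_W\preceq\nabla^2F\preceq\kappa H_W$.

Finally, write $s=j+\vartheta$ with $j=\lfloor s\rfloor$. Let $[v]_\Omega$ be the order-$s$ seminorm on $\Omega$. It is $\|\nabla^jv\|_{L^2(\Omega)}$ if $\vartheta=0$, and the Gagliardo $\vartheta$-seminorm of $\nabla^jv$ otherwise. For disjoint sets $\Omega_i$ we have $\sum_i[v]_{\Omega_i}^2\le C\|v\|^2$.

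### 5.1 Bounding the posterior variance

**Lemma 5.1.** *There is a power of two $M=M(p,\nu)$ with the following property. Under Assumption 3, if $Q$ is a dyadic cube of side $\ell=h_t\le1$, then for all $v\in H$,*
$$\sup_Qv^2\le C\ell^{2\nu}\Big([v]_Q^2+\alpha\sum_{k\le t:\,x_k\in Q}v(x_k)^2\Big).$$

*Proof.* By (F4), there is a polynomial $\mathsf p$ of degree less than $s$ with $\sup_Q|v-\mathsf p|\le C\ell^\nu[v]_Q$. Split $Q$ into $M^p$ equal subcubes. For $M$ large, Markov's inequality for polynomials gives a subcube $Q'$ on which $|\mathsf p|\ge\frac12\sup_Q|\mathsf p|$. By the definition of $h_t$,
$$n_t(Q')\ge t(\ell/M)^p/\Lambda-\Lambda\ge2\Lambda\ell^{-2\nu}/\alpha-\Lambda\ge\ell^{-2\nu}/\alpha .$$
So some site $x\in Q'$ has $v(x)^2\le\alpha\ell^{2\nu}\sum_{x_k\in Q}v(x_k)^2$. Now use $\sup_Q|v|\le2|v(x)|+3\sup_Q|v-\mathsf p|$. ∎

The scales of Rule S do not increase with time, and each of its windows contains all sites observed so far in its cubes. Hence, for a constant $C_1\ge1$, every window $W\in\{V_t,W_t\}$ satisfies
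$$\sigma_W(x_k)\le C_1R\sqrt{\tau_k}\quad(k\in W),\qquad\text{and also}\qquad\sigma_{V_t}(x_t)\le C_1R\sqrt{\tau_t}.\tag4$$
The factor $R$ will be needed only for Rule A.

Let $\Pi_W\propto e^{-\sum_{k\in W}\psi(\theta(x_k))}\Pi$, and let $\mathbb P_W$ be the law of $(\theta_0,y_1,\dots,y_T)$ when $\theta_0\sim\Pi_W$. The tilt is at most $1$ everywhere and equals $1$ on $\mathcal G$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}X]\le\mathbb E_W[X]\qquad\text{for all }X\ge0.\tag5$$
Under $\mathbb P_W$, the law of $\theta_0$ given $(y_k)_{k\in W}$ is $\mu_W$. For $W\subseteq\{1,\dots,t\}$, denote its law given $y_1,\dots,y_t$ by $\pi_{t,W}$. Thus $\pi_{t,W}\propto e^{-\sum_{k\in W}\psi(\theta(x_k))}\pi_t$.

**Lemma 5.2.** *Fix $W$ and $x\in P$, and let $\mu$ be $\mu_W$ or $\pi_{t,W}$. For every $\lambda>0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mu\big(|\theta(x)-\theta_0(x)|>\lambda\sigma_W(x)\big)\big]\le2e^{-\lambda^2/4}.$$

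*Proof.* Apply (5). Under $\mathbb P_W$, given the labels that define $\mu$, the functions $\theta$ and $\theta_0$ are independent samples from $\mu$. The potential of $\mu$ has Hessian at least $H_W$. By (F1), $\theta(x)-\theta_0(x)$ is sub-Gaussian with variance proxy $2\sigma_W(x)^2$. ∎

### 5.2 Bounding the influence of distant data

Call a smooth function $w>0$ on $\mathbb R^p$ *admissible* for $(W,q)$ if $w(q)=1$, $w$ equals a constant $w_\infty>1$ outside a ball, and
$$\langle wv,v/w\rangle\ge\|v\|^2-\tfrac12E_W(v)\qquad\text{for all }v\in H.\tag6$$
This condition involves the sites but not the labels.

**Lemma 5.3 (Screening).** *Let $q_1,\dots,q_m\in P$ be distinct, with admissible weights $w_1,\dots,w_m$ that share the value $w_\infty$. Let $O\subseteq P$ be a set on which every $w_i$ equals $w_\infty$. Then, for all labels, the mutual information under $\mu_W$ satisfies*
$$I\big((\theta(q_i))_{i\le m}\,;\,\theta|_O\big)\le\frac{3\kappa m}{(w_\infty-1)^2}.$$

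*Proof.* By the chain rule, it suffices to fix the values at $q_1,\dots,q_{i-1}$ and prove the bound $3\kappa/(w_\infty-1)^2$ for the single variable $z=\theta(q)$, where $q=q_i$. Write $w=w_i$ and
$$\sigma^{-2}=\min\{u^\top H_Wu:\ u(q)=1,\ u(q_l)=0\text{ for }l<i\}.$$
By (F1), the law of $z$ is $\sigma^{-2}$-strongly log-concave.

Let $\mu_z$ be the conditional law of the coordinates in $P'=P\setminus\{q_1,\dots,q_i\}$, and note that $O\subseteq P'$. In Steps 1–3, expectations and gradients refer to $\mu_z$ and to these coordinates, except that $\nabla^2F$ is the full $P\times P$ Hessian.

*Step 1: the response field.* For fields $U,V:\mathbb R^{P'}\to\mathbb R^P$ with entries in $H^1(\mu_z)$, define the inner product
$$\mathcal Q(U,V)=\mathbb E\Big[\sum_{x\in P}\nabla U_x\cdot\nabla V_x+U^\top\nabla^2F\,V\Big].$$
Call $V$ *tangent* if its entries at $q_1,\dots,q_i$ vanish. For tangent $V$, put $\nabla^*V=V\cdot\nabla F-\operatorname{div}V$.

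Let $U$ minimize $\mathcal Q(U,U)$ subject to $U'=U-e_q$ being tangent. Then $\mathcal Q(U,V)=0$ for all tangent $V$. Comparison with constant fields gives
$$\mathcal Q(U,U)\le\kappa/\sigma^2.\tag7$$
For $h\in C_c^\infty$, the Jacobian of $\nabla h$ is symmetric, so (F6) gives
$$\mathbb E\big[(\nabla^*U'+\partial_qF)\,\nabla^*\nabla h\big]=\mathcal Q(U',\nabla h)+\mathcal Q(e_q,\nabla h)=0 .$$
By the density statement in (F6), $\nabla^*U'+\partial_qF$ is constant. Since $\nabla^*U'$ has mean zero,
$$\nabla^*U'=\mathbb E\,\partial_qF-\partial_qF=\partial_z\log\mu_z.\tag8$$

*Step 2: the response decays.* Multiply fields by $w$ entrywise. The field $(w^2-1)U$ is tangent, so $\mathcal Q(U,w^2U)=\mathcal Q(U,U)$. For each configuration, put $v=w\bar U$. By (3), (6) and $\tilde f_k''\ge\alpha$,
$$U^\top\nabla^2F\,(w^2U)=\langle v/w,wv\rangle+\sum_{k\in W}\tilde f_k''\,v(x_k)^2\ge\tfrac12\Big(\|v\|^2+\sum_{k\in W}\tilde f_k''\,v(x_k)^2\Big).$$
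Since $v$ interpolates $wU$, the right side is at least $\frac12(wU)^\top\nabla^2F\,(wU)$. The gradient terms of $\mathcal Q(U,w^2U)$ and $\mathcal Q(wU,wU)$ are equal. Hence
$$\mathcal Q(wU,wU)\le2\mathcal Q(U,U).\tag9$$

*Step 3: Fisher information.* The field $V=(w-1)U/(w_\infty-1)$ is tangent and agrees with $U'$ in the entries indexed by $O$. So for every test function $h$ of $\theta|_O$,
$$\mathbb E[h\,\nabla^*U']=\mathbb E[U'\cdot\nabla h]=\mathbb E[V\cdot\nabla h]=\mathbb E[h\,\nabla^*V].$$
Let $\mathsf d_z$ be the density of $\theta|_O$ under $\mu_z$. By (8), $\partial_z\log\mathsf d_z=\mathbb E[\nabla^*V\mid\theta|_O]$. By (F6), (7) and (9), its Fisher information satisfies
$$\mathcal J(z)\le\mathbb E(\nabla^*V)^2\le\mathcal Q(V,V)\le\frac{(\sqrt2+1)^2\kappa}{\sigma^2(w_\infty-1)^2}.$$

*Step 4: mutual information.* Apply the log-Sobolev inequality for the law of $z$ to the function $z\mapsto\mathsf d_z(u)^{1/2}$, and integrate over $u\in\mathbb R^O$. This gives $I(z;\theta|_O)\le\frac{\sigma^2}2\sup_z\mathcal J(z)$. Finally, $(\sqrt2+1)^2\le6$. ∎

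We now construct admissible weights. Fix $q$, a length $\ell$, and a power of two $R\ge4$ with $R\ell\le\sqrt p$. Let $\Omega=\mathrm B(q,R\ell)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\gamma>0$, set $w=e^\omega$ in one of two ways.

- *Exponential weight,* used only for integer $s$: $\ \omega(x)=\gamma\sum_{i=1}^{R-1}\chi(|x-q|/\ell-i)$, and $\rho(x)=\ell$.
- *Polynomial weight:* $\ \omega(x)=\gamma\sum_{i=1}^{\log_2R-1}\chi(|x-q|/(2^i\ell)-1)$, and $\rho(x)=\ell+|x-q|$.

Outside $\Omega$, the weight equals $w_\infty=e^{\gamma(R-1)}$ or $w_\infty=e^{\gamma(\log_2R-1)}$, respectively. In both cases $|\partial^\beta\omega|\le C\gamma\rho^{-|\beta|}$ for multi-indices with $1\le|\beta|\le j+1$. Define
$$\mathcal N(v)^2=\sum_{|\beta|\le j}\int_\Omega|\partial^\beta v|^2\rho^{2|\beta|-2s}.$$

**Lemma 5.4.** *For $\gamma\le c$ and $v\in H$, we have $\big|\langle wv,v/w\rangle-\|v\|^2\big|\le C\gamma\big(\|v\|^2+\mathcal N(v)^2\big)$.*

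*Proof.* For $\vartheta>0$, the formula $a^\vartheta=c\int_0^\infty(1-e^{-ua})u^{-1-\vartheta}du$ gives
$$(1+|\xi|^2)^\vartheta=1+\int(1-\cos\xi\cdot z)\,\mathsf J(z)\,dz,\qquad0\le\mathsf J(z)\le C|z|^{-p-2\vartheta}.$$
For $\vartheta=0$, set $\mathsf J=0$. Expanding $(1+|\xi|^2)^j$ yields $\langle u,v\rangle=\sum_{|\beta|\le j}c_\beta\,\mathsf B(\partial^\beta u,\partial^\beta v)$, where $c_\beta>0$ and
$$\mathsf B(g,h)=\int gh+\frac12\iint(g(x)-g(y))(h(x)-h(y))\,\mathsf J(x-y)\,dx\,dy .$$

Fix $\beta$. By the Leibniz rule, $\partial^\beta(w^{\pm1}v)=w^{\pm1}(\partial^\beta v+e_\pm)$. Here $e_\pm$ is a combination of lower derivatives $\partial^{\beta'}v$. Its coefficients are supported in $\bar\Omega$, have size $C\gamma\rho^{|\beta'|-|\beta|}$, and have gradients of size $C\gamma\rho^{|\beta'|-|\beta|-1}$. Since $\rho\le C$ on $\Omega$,
$$\|\rho^{-\vartheta}e_\pm\|_{L^2}+\|\rho^{1-\vartheta}\nabla e_\pm\|_{L^2}\le C\gamma\,\mathcal N(v).$$
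The left side also bounds $c\,\mathsf B(e_\pm,e_\pm)^{1/2}$. To see this, integrate the gradient along the segment for pairs with $|x-y|\le\frac12\max\{\rho(x),\rho(y)\}$. For the other pairs, use $|e(x)-e(y)|^2\le2e(x)^2+2e(y)^2$.

Put $g=\partial^\beta v+e_+$ and $h=\partial^\beta v+e_-$. By Cauchy–Schwarz, $\mathsf B(g,h)$ differs from $\mathsf B(\partial^\beta v,\partial^\beta v)$ by at most the claimed amount. It remains to compare $\mathsf B(wg,h/w)$ with $\mathsf B(g,h)$. They are equal if $\vartheta=0$.

Let $\vartheta>0$, so that $w$ is the polynomial weight. The difference of the two double integrands is symmetric in $x,y$ and vanishes when $w(x)=w(y)$. So we may restrict to pairs with $x\in\Omega$ and $|x-q|\le|y-q|$. With $\zeta=w(x)/w(y)\le1$, the difference is $\mathsf J(x-y)$ times
$$(\zeta-1)g(x)(h(x)-h(y))+(\zeta^{-1}-1)h(x)(g(x)-g(y))+(\zeta-1)(\zeta^{-1}-1)g(x)h(x).$$
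Since $\omega$ is radial and $|\nabla\omega|\le C\gamma/\rho$,
$$1-\zeta\le\zeta^{-1}-1\le(1+|x-y|/\rho(x))^{C\gamma}-1 .$$
If $C\gamma\le\vartheta/2$, the integral of $(\zeta^{-1}-1)^2\,\mathsf J(x-y)$ over these $y$ is therefore at most $C\gamma^2\rho(x)^{-2\vartheta}$. The $L^2(\Omega)$ norms of $\rho^{-\vartheta}g$ and $\rho^{-\vartheta}h$ are at most $C\mathcal N(v)$. Also, $\mathsf B(g,g)$ and $\mathsf B(h,h)$ are at most $C(\|v\|^2+\mathcal N(v)^2)$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 5.5.** *Use Rule S, and suppose $\ell=h_t\le1/(2R)$. Let $q$ be a query at epoch $t$. For the exponential weight, assume also that $\Omega\subseteq[0,1]^p$. Then $\mathcal N(v)^2\le CE_{W_t}(v)$ for all $v\in H$. Consequently, $w$ is admissible for $(W_t,q)$ when $\gamma$ is a small constant depending only on $p$ and $\nu$.*

*Proof.* Summing Lemma 5.1 over the cubes of the window gives
$$\ell^{-2s}\int_{\Omega\cap[0,1]^p}v^2\le CE_{W_t}(v),\tag{10}$$
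and the same bound holds for the integral over the union of these cubes. For the exponential weight, apply (A.1) to each cube and sum.

For the polynomial weight, split $\Omega$ into $\mathrm B(q,2\ell)$ and the shells $2^i\ell\le|x-q|<2^{i+1}\ell$. On each piece, $\rho$ is comparable to the diameter. One orthant of $\mathrm B(q,\frac12)$ lies in the unit cube, so each piece contains a ball of comparable size inside the unit cube. If $p\ge2$, apply (A.1) to each piece, sum, and use (10).

If $p=1$, each shell consists of two intervals $I^-,I^+$ of some length $a$. Say that the intervals $I^+$ lie in $[0,1]$. The argument above covers them and the central interval. On the other side, the top derivative needs no argument if $\vartheta=0$. If $\vartheta>0$, averaging over pairs in $I^-\times I^+$ gives
$$a^{-2\vartheta}\int_{I^-}|v^{(j)}|^2\le2a^{-2\vartheta}\int_{I^+}|v^{(j)}|^2+C[v]_{I^-\cup I^+}^2 .$$
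For $i=j-1,\dots,0$ we have $s-i\ge1$, and integration by parts gives the Hardy inequality
$$\int_\Omega|v^{(i)}|^2\rho^{2i-2s}\le C\ell^{1+2i-2s}|v^{(i)}(q)|^2+C\int_\Omega|v^{(i+1)}|^2\rho^{2i+2-2s}.$$
The point value is controlled by the norms on the central interval. Downward induction on $i$ completes the bound.

Admissibility now follows from Lemma 5.4. ∎

### 5.3 Bounding the error and cost of the window sampler

Every window that we use is described by a list of $n_W$ disjoint dyadic cubes and a cut-off time. Fix $\delta\le10^{-2}$ and $A\ge2$.

**Lemma 5.6.** *There is a data structure with insertion time $\mathrm{poly}(b,\log(ATm/\delta))$. In $n_W$ times that amount, it computes the mass of a window, draws a batch index, or evaluates $\hat\eta$ at a point. If all $|g_k|\le A$, then $(\hat\eta-\eta)^\top K_P^{-1}(\hat\eta-\eta)\le\delta^2$.*

*Proof.* Keep the tree of nonempty dyadic cubes down to side $2^{-b}$, so that a leaf holds a single location. Each node lists its observations in order of arrival. It stores running sums of $\tau_k$ and of $g_k\mathsf L_i(x_k)$, where the $\mathsf L_i$ are the tensor Chebyshev–Lagrange basis of degree $n_0$ on that cube. Binary search handles cut-off times and weighted sampling.

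To evaluate $\eta(x)$, descend from the cubes of the window. Stop at a leaf, or at a cube whose side $a$ and center $o$ satisfy $|x-o|\ge3\sqrt p\,a$. At most $C$ cubes are opened on each level. Leaves are summed exactly.

On any other terminal cube, replace $K(x,\cdot)$ by its interpolant. On the complex polydisc $|y_i-o_i|\le a$ we have $\operatorname{Re}\sum_i(x_i-y_i)^2>0$. By (1), $K(x,\cdot)$ is analytic and bounded by $1$ there. Cauchy's estimates and the Lebesgue constant of the nodes bound the interpolation error by $Cn_0^p2^{-n_0}$. Hence $|\hat\eta-\eta|\le CTAn_0^p2^{-n_0}$ everywhere.

Interpolating by bump functions with disjoint supports shows that $u^\top K_P^{-1}u\le C4^{b\lceil s\rceil}\sum_xu(x)^2$. So $n_0=C(b+\log(ATm/\delta))$ suffices. ∎

For $r\ge1$, let $G_r=\{\theta:|\theta(x_k)-a_k|\le r\sqrt{\tau_k}\text{ for all }k\in W\}$.

**Lemma 5.7.** *Algorithm 1 can be run in time $\mathrm{poly}(N,r,\kappa,m,n_W,b,\log(AT/\delta))$ with the following guarantee. If $\mu_W(G_r^c)\le\delta$ and all $|a_k|,|g_k|\le A$, then its output is within $C\sqrt{T\delta}$ in TV of the query marginal of $\mu_W$.*

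*Proof.* Let $\hat\mu\propto e^{-D}\mathrm{GP}(\hat\eta,K)$. By (2), $\log(d\hat\mu/d\mu_W)$ is affine. Lemma 5.6, the log-Sobolev inequality and Pinsker's inequality give $\|\hat\mu-\mu_W\|_{\rm TV}\le\delta$. So we may take $\hat\mu$ as the target, with $\hat\mu(G_r^c)\le2\delta$.

*Accuracy of a batch.* Fix $\theta\in G_{2r}$. Then $D_S(\theta)$ is an average of independent terms in $[0,Y]$, where $Y=4Lr^2N$. Take $n=\lceil4Y^2\log(2/\delta)\rceil$. Hoeffding's inequality and Hoeffding's lemma give
$$\mathbb P(|D_S-D|>\tfrac12)\le\delta^2,\qquad\mathbb E(|D_S-D|-\tfrac12)_+\le\delta^2,\qquad\mathbb Ee^{2(D-D_S)}\le2.\tag{11}$$

*The proposal stays near the anchors.* Let $G^S=\{\theta\in G_r:|D_S-D|\le\frac12\}$. Let $\mu'=e^{D-D_S}\hat\mu$, which is proportional to $\hat\mu_S$. By (11), Fubini and Cauchy–Schwarz,
$$\mathbb E\,\hat\mu((G^S)^c)\le3\delta,\qquad\mathbb E\,\mu'(G_{2r}\setminus G^S)\le5\delta .$$
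With probability at least $1-8\sqrt\delta$ over $S$, both masses are at most $\sqrt\delta$. Fix such an $S$. Then $\mu'(G^S)\ge e^{-1/2}(1-\sqrt\delta)\ge\frac12$, so
$$\hat\mu_S(G_{2r}\setminus G^S)\le2\sqrt\delta\,\hat\mu_S(G_r).$$
The potential of $\hat\mu_S$ has Hessian at least $K_P^{-1}$. By (3), the sets $G_r$ and $G_{2r}^c$ are at distance at least $T^{-1/2}$ in the corresponding norm. So (F2) gives $\hat\mu_S(G_{2r}^c)\le C\sqrt{T\delta}$, and therefore $\hat\mu_S((G^S)^c)\le C\sqrt{T\delta}$.

*The correction.* Averaging over $J$ and the fresh batches, the probability of accepting $\theta$ is
$$\exp\big(-1+\mathbb E_{S'}\,\mathrm{clip}(D_S(\theta)-D_{S'}(\theta))\big)\in[e^{-2},1].$$
On $G^S$, (11) shows that this equals $e^{-1+D_S-D}$ up to a factor $e^{\pm\delta^2}$. So on $G^S$ the accepted law is proportional to $\hat\mu$, up to that factor. Both laws give mass at most $C\sqrt{T\delta}$ to the complement of $G^S$. This proves the error bound for exact proposals.

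*Time.* A proposal has dimension at most $n$. Its Hessian lies between a known matrix and $\kappa$ times that matrix, since $\alpha\le D_k''\le2L$. Its gradient at $\hat\eta$ is at most $\mathrm{poly}(A,T,L)$. So (F3) samples it to error $\delta$ in the stated time. Cap the number of trials, and each $J$, at $C\log(1/\delta)$. These changes add at most $C\delta\log(1/\delta)$ to the error. ∎

### 5.4 Bounding the error of the anchors

Define $\lambda$ by $2e^{-\lambda^2/4}=\delta^2/T$. Set $r=2C_1R\lambda$ and $A=\mathfrak B+3Lr$.

**Lemma 5.8 (Induction over epochs).** *Suppose (4) holds. There is an event of probability at least $\mathbb P(\mathcal G)-CT^{3/2}\sqrt\delta$, contained in $\mathcal G$, on which every call to Algorithm 1 satisfies the hypotheses of Lemma 5.7.*

*Proof.* The at most $2T$ windows depend only on the sites and queries. Let $\mathcal E\subseteq\mathcal G$ be the event on which both of the following hold.

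1. For every window $W$, with $\mu_W$-probability at least $1-\delta$, we have $|\theta(x_k)-\theta_0(x_k)|\le\frac r2\sqrt{\tau_k}$ for all $k\in W$.
2. For every $k$, we have $|f_k'(\theta_0(x_k))|\le\lambda\sqrt L$.

By (4), Lemma 5.2 and Markov's inequality, the first condition fails on $\mathcal G$ with probability at most $2T\delta$. For the second, condition on $z=\theta_0(x_k)$. For all real $u$,
$$1\ge\mathbb E\,e^{f_k(z)-f_k(z+u)}\ge\mathbb E\,e^{-uf_k'(z)-Lu^2/2}.$$
So $f_k'(z)$ is sub-Gaussian with variance proxy $L$, and the second condition fails with probability at most $\delta$.

Let $\mathcal A_t$ be the event that $|a_k-\theta_0(x_k)|\le\frac r2\sqrt{\tau_k}$ for all $k\le t$. On $\mathcal E\cap\mathcal A_t$, the triangle inequality gives $\mu_W(G_r^c)\le\delta$ for every window $W\subseteq\{1,\dots,t\}$. It also gives $|a_k|,|g_k|\le A$ for $k\le t$.

In particular, on $\mathcal E\cap\mathcal A_{t-1}$ the conditional law of $a_t$ is within $C\sqrt{T\delta}$ of the law of $\theta(x_t)$ under $\mu_{V_t}$. By (4) and Lemma 5.2,
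$$\mathbb P\big((\mathcal E\cap\mathcal A_{t-1})\setminus\mathcal A_t\big)\le C\sqrt{T\delta}+\delta^2/T .$$
Sum over $t$, and take the event $\mathcal E\cap\mathcal A_T$. ∎

### 5.5 Setting the constants; proof of the main theorem

*Proof of Theorem 2.2.* Use the exponential weight in case (a) and the polynomial weight in case (b). Take $\delta=c\varepsilon^2/T^3$. Let $R\ge4$ be the least power of two for which $w_\infty\ge1+8\sqrt{\kappa m}/\varepsilon$. Then
$$R\le C\log(\kappa m/\varepsilon)\ \text{ in case (a)},\qquad R\le\mathrm{poly}(\kappa m/\varepsilon)\ \text{ in case (b)}.$$
Choose $T_0=\mathrm{poly}(\Lambda/\alpha,R,\lambda)$ so that $h_t\le1/(2R)$ and $\lambda h_t^\nu\le c$ for $t>T_0$.

For $t\le T_0$, the Hessian of the potential of $\pi_t$ on the current sites and queries is within a factor $1+Lt$ of the prior precision. On $\mathcal E$, its gradient at $0$ is polynomially bounded. So (F3) samples it directly in the required time.

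Let $t>T_0$ and $W=W_t$. We compare the output with $\mu_W$, then $\mu_W$ with $\pi_{t,W}$, and then $\pi_{t,W}$ with $\pi_t$. A superscript $Z$ denotes the marginal of $Z$, the vector of query values.

**Sampler error.** By Lemmas 5.7 and 5.8, the first comparison contributes at most $CT^{3/2}\sqrt\delta\le\varepsilon/4$.

**Discarding distant data.** Let $y_{\rm far}$ be the labels with $k\le t$ and $k\notin W$, and let $O$ be the set of their sites. Under $\mathbb P_W$, these labels depend on $\theta_0$ only through $\theta_0|_O$. By data processing and Lemmas 5.3 and 5.5,
$$\mathbb E_W\,\mathrm{KL}(\pi_{t,W}^Z\,\|\,\mu_W^Z)=I\big(Z;y_{\rm far}\mid(y_k)_{k\in W}\big)\le\frac{3\kappa m}{(w_\infty-1)^2}.$$
By (5) and Pinsker's inequality, the second comparison contributes at most $\varepsilon/4$.

**Removing $\psi$.** Let $\mathrm{Box}(a)=\{\theta:|\theta(x_k)|\le\mathfrak B+a\text{ for all }k\in W\}$. The tilt that defines $\pi_{t,W}$ is at most $1$, and equals $1$ on $\mathrm{Box}(1)$. So
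$$\|\pi_{t,W}-\pi_t\|_{\rm TV}\le\pi_t(\mathrm{Box}(1)^c).\tag{12}$$
By Lemma 5.1 and the choice of $T_0$, we have $\lambda\sigma_W(x_k)\le\frac12$ for $k\in W$. Lemma 5.2 then gives $\pi_{t,W}(\mathrm{Box}(\frac12)^c)\le\delta$ on $\mathcal G$, outside an event of probability $\delta$. The two measures are proportional on $\mathrm{Box}(1)$, so
$$\pi_t\big(\mathrm{Box}(1)\setminus\mathrm{Box}(\tfrac12)\big)\le2\delta\,\pi_t(\mathrm{Box}(\tfrac12)).$$
By (F2) and (3), the right side of (12) is at most $C\delta$. The three contributions sum to at most $\varepsilon$.

**Running time.** Let $Q$ be a cube of side $\min\{1,h_t\}$. We have $\tau_k\le C(\Lambda^2/(\alpha k))^{\nu/s}$. Group the indices into blocks $2^{i-1}<k\le2^i$, and use Assumption 3 and $\frac\nu s+\frac p{2s}=1$:
$$\sum_{k\le t:\,x_k\in Q}\tau_k\le C\sum_{i\ge0:\,2^i\le2t}\Lambda(2^ih_t^p+1)\Big(\frac{\Lambda^2}{\alpha2^i}\Big)^{\nu/s}\le\frac{C\Lambda^3}\alpha .$$
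Every window has $n_W\le CmR^p$ cubes, so its mass is at most $CmR^p\Lambda^3/\alpha$. Each epoch makes one insertion and two calls to Algorithm 1. Lemmas 5.6 and 5.7 give the stated times. ∎

## 6 Proof for arbitrary sites (Theorem 2.3)

Assumption 3 entered Section 5 through (4), admissibility, the bound on (12), and the masses. We redo these four steps for Rule A, with the polynomial weight and the same choices of $\delta$ and $R$. Let $\ell^{(k)}$ be the side of $Q_k$.

**Variances.** Suppose $W$ contains at least $\ell^{-2\nu}/\alpha$ sites of a cube $Q$ of side $\ell$. One of them has $v(x_k)^2\le\ell^{2\nu}E_W(v)$. By the Hölder bound in (F5),
$$\sigma_W(x)\le C(\ell+\operatorname{dist}(x,Q))^\nu .\tag{13}$$
For $\ell=1$ this holds with no condition on $W$.

If $k\in V_t$, then $Q_t$ was not full at time $k-1$, and neither was any of its subcubes. So $Q_k\supseteq Q_t$, and (13) gives (4) for $V_t$.

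Now let $k\in W_t$, $q=x_{t+1}$ and $\ell=\ell_t(q)$. If $\ell^{(k)}\le\ell$, then $Q_k$ lies inside a cube of the window, and we apply (13) to $Q_k$. Otherwise we apply it to the cube around $q$, which gives $\sigma_{W_t}(x_k)\le C(R\ell)^\nu\le CR\sqrt{\tau_k}$. This proves (4).

**Admissibility.** If $R\ell>\sqrt p$, no data are discarded. Otherwise, (F5) and (13) give
$$\int v^2\rho^{-2s}\le2\int\frac{|v(x)-v(q)|^2}{|x-q|^{2s}}\,dx+C\ell^{-2\nu}v(q)^2\le CE_{W_t}(v).$$
Apply (A.1) on the central ball and on each shell, or on each interval if $p=1$. This gives $\mathcal N(v)^2\le CE_{W_t}(v)$, so Lemma 5.4 makes $w$ admissible.

**Removing $\psi$.** The choice of $\mathfrak B$ gives $\mathbb P(\mathcal G^c)\le\varepsilon/4$. Since $\pi_t$ is the law of $\theta_0$ given the data, the expectation of (12) is at most $\mathbb P(\mathcal G^c)$. Adding the sampler error, the screening error and the event $\mathcal G^c$ itself gives $\mathbb E\Delta_t\le\varepsilon$.

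**Masses.** Fix a cube $Q$ of side $\ell$. If $Q_k=Q$, then $x_k$ fell into a child of $Q$ that was not yet full. Hence
$$\#\{k:Q_k=Q\}\le C\ell^{-2\nu}/\alpha,\qquad\sum_{k:\,Q_k=Q}\tau_k\le C/\alpha .\tag{14}$$
Only $C\log T$ scales occur. For $k\in V_t$ the cube $Q_k$ contains $Q_t$, so $V_t$ has mass at most $C\log T/\alpha$.

Let $N_t$ be the mass of $W_t$, whose scale is $\ell^{(t+1)}$. We split it into two parts.

- For indices with $\ell^{(k)}\ge\ell^{(t+1)}$, the cubes $Q_k$ range over at most $CR^p$ cubes per scale. By (14), they contribute at most $CR^p\log T/\alpha$ to $N_t$.
- For the other indices, fix $k$ and sum over $t$. At a scale $\ell>\ell^{(k)}$, the condition $k\in W_t$ leaves $CR^p$ choices for $Q_{t+1}$. By (14), each occurs at most $C\ell^{-2\nu}/\alpha$ times. So $k$ contributes at most $CR^p\alpha^{-1}\sum_{\ell>\ell^{(k)}}(\ell^{(k)}/\ell)^{2\nu}\le CR^p/\alpha$ in total.

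Thus $\sum_{t<T}N_t\le C_2TR^p\log T/\alpha$ for a constant $C_2$. We skip epoch $t$ when $N_t>C_2R^p\log T/(\alpha\varepsilon)$, which happens at most $\varepsilon T$ times. Lemma 5.7 bounds the time of every remaining call. ∎

## 7 Proof for the classification application (Theorem 2.4)

For the logistic likelihood, $\frac14e^{-|z|}\le f_t''(z)\le\frac14$. So Assumption 1 holds with $L=1$ and $\alpha=\frac14e^{-\mathfrak B-2}$. Assumption 2 holds conditionally on the sites.

Consider a dyadic cube $Q$ of side at least $1/T$. Rounding does not change membership in $Q$, so $n_t(Q)$ is binomial with mean between $t|Q|/\beta$ and $\beta t|Q|$. There are at most $CT^{p+1}$ such pairs $(t,Q)$. By the Chernoff bound, with probability $1-\varepsilon$ all of them satisfy
$$\frac{t|Q|}{2\beta}-C\log\frac T\varepsilon\le n_t(Q)\le2\beta t|Q|+C\log\frac T\varepsilon .$$
For a smaller cube, the lower bound of Assumption 3 is vacuous. The upper bound follows from its ancestor with side in $[1/T,2/T)$. So Assumption 3 holds with $\Lambda=C\beta\log(T/\varepsilon)$, and Theorem 2.2 applies. ∎

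## 8 Discussion and future work

**High accuracy for every smoothness.** When $s$ is not an integer, the prior precision is nonlocal. Near the boundary, the unobserved exterior also carries long-range influence. We prove only polynomial screening in these cases, and we do not know whether $\mathrm{polylog}(T/\varepsilon)$ time is possible.

**Arbitrary sites for smoother fields.** For $\nu>1$, nearby data need not determine the derivatives at the query, and then distant data can matter [Ste11]. Extending Theorem 2.3 would need more than a local window.

**Adaptive sites and misspecification.** Lemmas 5.3 and 5.7 hold for all labels, but the theorems average over data from the model. They also require the sites to be chosen without looking at the labels. They therefore do not cover Thompson sampling, and they do not contain the deterministic theorem of [LMV19].

**Exponents.** The exponents grow with $p$ and have not been optimized. We make no claim about practical running time.

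## References

[Agm82] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.

[AJ22] K. Anand, M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.

[ALPC19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BNT17] T. Bui, C. Nguyen, R. Turner. Streaming sparse Gaussian process approximations. *NeurIPS*, 2017.

[BRW20] D. Burt, C. Rasmussen, M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 2020.

[CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

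[CFM04] D. Cordero-Erausquelin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.

[CLT24] T. Cui, S. Liu, X. Tong. Stein's method for marginals on large graphical models. Preprint, 2024.

[CMP16] M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.

[CO02] L. Csató, M. Opper. Sparse on-line Gaussian processes. *Neural Computation*, 2002.

[CV14] B. Cousins, S. Vempala. A cubic algorithm for computing Gaussian volume. *SODA*, 2014.

[CVB+19] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.

[DCWY19] R. Dwivedi, Y. Chen, M. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.

[DS80] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

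[FD09] W. Fong, E. Darve. The black-box fast multipole method. *J. Comput. Phys.*, 2009.

[FVY19] W. Feng, N. Vishnoi, Y. Yin. Dynamic sampling from graphical models. *STOC*, 2019.

[GA15] R. Gramacy, D. Apley. Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Statist.*, 2015.

[GR87] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

[HS94] B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.

[LMV19] H. Lee, O. Mangoubi, N. Vishnoi. Online sampling from log-concave distributions. *NeurIPS*, 2019.

[LRL11] F. Lindgren, H. Rue, J. Lindström. An explicit link between Gaussian fields and Gaussian Markov random fields. *JRSS B*, 2011.

[LWY25] H. Liu, C. Wang, Y. Yin. Local Gibbs sampling beyond local uniformity. arXiv:2502.10795.

[NR17] H. Narayanan, A. Rakhlin. Efficient sampling from time-varying log-concave distributions. *JMLR*, 2017.

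[Ohn26] I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

[RMC09] H. Rue, S. Martino, N. Chopin. Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *JRSS B*, 2009.

[RW06] C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[SSO21] F. Schäfer, T. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.

[Ste11] M. Stein. When does the screening effect hold? *Ann. Statist.*, 2011.

[Vec88] A. Vecchia. Estimation and model identification for continuous spatial processes. *JRSS B*, 1988.

[WLD26] D. Waxman, F. Llorente, P. Djurić. Sequential inference for Gaussian processes: a signal processing perspective. arXiv:2604.28163.

[Yaf99] D. Yafaev. Sharp constants in the Hardy–Rellich inequalities. *J. Funct. Anal.*, 1999.

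## A Miscellaneous inequalities

In (F1)–(F3) and (F6), $\mu\propto e^{-F}$ is a probability measure on $\mathbb R^d$, with $F\in C^2$ and $\nabla^2F\succeq\mathsf H\succ0$.

**(F1) Log-Sobolev inequality and marginals** (Bakry–Émery, Prékopa; see [BGL14]). We have $\mathrm{Ent}_\mu(g^2)\le2\,\mathbb E_\mu[\nabla g^\top\mathsf H^{-1}\nabla g]$. Let $\sigma^2=a^\top\mathsf H^{-1}a$. Then the law of $a\cdot x$ is $\sigma^{-2}$-strongly log-concave, and it is sub-Gaussian about its mean with variance proxy $\sigma^2$.

**(F2) Isoperimetry** [CV14]. Suppose $S_1,S_2,S_3$ partition $\mathbb R^d$, and $S_1,S_2$ are at distance at least $d_0$ in the norm of $\mathsf H$. Then $\mu(S_3)\ge c\,d_0\,\mu(S_1)\mu(S_2)$, with $c$ absolute. In particular, if $\mu(S_1)>0$ and $\mu(S_3)\le\zeta\mu(S_1)$, then $\mu(S_2)\le C\zeta/d_0$.

**(F3) Well-conditioned sampling** [DCWY19]. Suppose also that $\nabla^2F\preceq\kappa\mathsf H$, that $\mathsf H$ is known, and that we have a point where $\nabla F^\top\mathsf H^{-1}\nabla F\le A^2$. In the coordinates where $\mathsf H=I$, gradient descent followed by the Metropolis-adjusted Langevin algorithm samples $\mu$ to TV error $\delta$ in $\mathrm{poly}(d,\kappa,\log(A/\delta))$ operations and evaluations of $F,\nabla F$.

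**(F4) Polynomial approximation** ([DS80] and Sobolev embedding). Let $\Omega$ be a cube, a ball, or (for $p\ge2$) a shell with radii in ratio $2$, and let $a$ be its diameter. For each $v\in H$ there is a polynomial $\mathsf p$ of degree less than $s$ with
$$a^{-\nu}\sup_\Omega|v-\mathsf p|+\sum_{|\beta|\le j}a^{|\beta|-s}\|\partial^\beta(v-\mathsf p)\|_{L^2(\Omega)}\le C[v]_\Omega .$$
Norms on polynomials of bounded degree are equivalent. So for every ball $\Omega'\subseteq\Omega$ of radius at least $ca$,
$$\sum_{|\beta|\le j}a^{2|\beta|-2s}\|\partial^\beta v\|_{L^2(\Omega)}^2\le C\big([v]_\Omega^2+a^{-2s}\|v\|_{L^2(\Omega')}^2\big).\tag{A.1}$$

**(F5) Hölder and Hardy bounds.** Let $0<\nu<1$ and $v\in H$. Then $|v(x)-v(y)|\le C|x-y|^\nu\|v\|$. By [Yaf99], for every $q$,
$$\int|v(x)-v(q)|^2\,|x-q|^{-2s}\,dx\le C\|v\|^2 .$$

**(F6) Integration by parts.** Suppose $\nabla^2F$ is bounded, and let $\nabla^*V=V\cdot\nabla F-\operatorname{div}V$. For functions and vector fields in $H^1(\mu)$,
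$$\mathbb E[h\,\nabla^*V]=\mathbb E[V\cdot\nabla h],\qquad\mathbb E[\nabla^*U\,\nabla^*V]=\mathbb E\Big[\sum_{i,l}\partial_lU_i\,\partial_iV_l+U^\top\nabla^2F\,V\Big].$$
Both identities follow by integration by parts for compactly supported smooth fields, and extend by density. Moreover, $\{\nabla^*\nabla h:h\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\mu)$ [CFM04].
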